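# Delyon's Weights and the Converse of the Martingale Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an array of square integrable martingales such that $p[S]_n+(1-p)\langle S\rangle_n\to1$ in probability, where $0\le p\le 1$. We prove that for $p=1/3$, the weight in Delyon's inequality, a standard normal limit for $S_n$ forces the conditional Lindeberg condition. For every other $p$ this implication is false. We also obtain a reverse Berry–Esseen inequality for martingales that is optimal up to an absolute constant. An application is given to least squares with bounded noise and stable adaptive designs.

**Keywords** martingales; exponential inequalities; Lindeberg condition; reverse Berry–Esseen inequality

**MR(2020) Subject Classification** 60F05; 60G42; 60E15

## 1. Introduction

Throughout, $S_k=\xi_1+\dots+\xi_k$, $0\le k\le n$, is a real square integrable martingale for a filtration $(\mathcal F_k)$. For $0\le p\le1$ we write
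$$\sigma_i^2=\mathbb E[\xi_i^2|\mathcal F_{i-1}],\quad [S]_n=\sum_{i=1}^n\xi_i^2,\quad \langle S\rangle_n=\sum_{i=1}^n\sigma_i^2,\quad V_n^{(p)}=p[S]_n+(1-p)\langle S\rangle_n ,$$
and we put $D_n=V_n^{(1/3)}$. Delyon [1] proved that
$$\mathbb E\exp\{\lambda S_n-\tfrac{\lambda^2}{2}D_n\}\le1,\qquad\lambda\in\mathbb R. \tag{1.1}$$
Wang [2] and Bercu and Touati [3] showed that $D_n$ may be replaced by $p[S]_n+p'\langle S\rangle_n$ for a whole family of weights. Wang's condition is $p>0$ and
$$p'\ge q(p)=\sup_{x\neq0}\,2x^{-2}\big(e^{x-px^2/2}-1-x\big).$$
The function under the supremum is $1-p+(\frac13-p)x+O(x^2)$. Hence Wang's curve touches the line $p+p'=1$ only at Delyon's point.

This line consists of the normalizations in the central limit theorem. For an array of martingales, with the row index suppressed, the conditional Lindeberg condition is
$$\sum_{i=1}^n\mathbb E[\xi_i^2\mathbf 1_{\{|\xi_i|>a\}}|\mathcal F_{i-1}]\xrightarrow{\ \mathbb P\ }0\qquad\text{for every }a>0. \tag{1.2}$$
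If (1.2) holds and $V_n^{(p)}\to1$ in probability, then $S_n\Rightarrow\mathcal N(0,1)$, whatever the value of $p$; see [4, 5]. We ask whether the converse distinguishes between the weights.

*For which $p$ do $V_n^{(p)}\to1$ and $S_n\Rightarrow \mathcal N(0,1)$ together imply* (1.2)?

For independent summands with negligible variances, the necessity of Lindeberg's condition is Feller's theorem. Hall and Barbour [6] made it quantitative, and Li, Liu, Shao, Shi and Xu [7] recently proved a converse for self-normalized sums of independent variables. The converses that we know for general martingale arrays use more than the law of $S_n$. Brown [4] assumes convergence of a product of conditional characteristic functions, while Rootzén [8] and Gänssler and Häusler [9] assume convergence of the whole path.

We show that the answer is $p=1/3$ and no other value. More precisely, consider all martingales for which $S_n$ is within Kolmogorov distance $\kappa$ of $\mathcal N(0,1)$ and $\mathbb E|V_n^{(p)}-1|\le\delta$, where $0<\kappa,\delta\le1$. We prove that over this class
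$$\sup\ \sum_i\mathbb E\min(\xi_i^2,\xi_i^4)\ \asymp\ (3p-1)^2+\kappa\ln^2\frac e\kappa+\delta\ln\frac e\delta, \tag{1.3}$$
with absolute constants.

Section 2 contains the statements and compares them with earlier work. Section 3 treats least squares estimation, and all proofs are in Section 4.

## 2. Main results

Let $Z$ be a standard normal variable with distribution function $\Phi$. The letters $c,C$ denote positive absolute constants whose values may change. Put $\ell(x)=\min(x^2,x^4)$ and
$$\Lambda_n=\sum_{i=1}^n\mathbb E[\ell(\xi_i)|\mathcal F_{i-1}],\qquad L_n=\mathbb E\Lambda_n,\qquad K(S_n)=\sup_x|\mathbb P(S_n\le x)-\Phi(x)|.$$
For $0<a\le1$ we have
$$a^2x^2\mathbf 1_{\{|x|>a\}}\le\ell(x)\le a^2x^2+x^2\mathbf 1_{\{|x|>a\}}.$$
So $\Lambda_n\to0$ in probability implies (1.2), and the two are equivalent when $(\langle S\rangle_n)$ is tight.

We begin with a martingale counterpart of the Lindeberg–Feller theorem.

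**Theorem 2.1** *Consider an array of square integrable martingales.*

(i) *If $D_n\to1$ in probability, then $S_n\Rightarrow\mathcal N(0,1)$ if and only if* (1.2) *holds.*

(ii) *If $(S_n,D_n)\Rightarrow(\eta Z,\eta^2)$ for a finite random variable $\eta\ge0$ independent of $Z$, then* (1.2) *holds.*

No negligibility or uniform integrability is assumed. When $\eta>0$, the hypothesis of (ii) says that the self-normalized martingale $S_n/\sqrt{D_n}$ is asymptotically standard normal and independent of its normalizer. The weights $\frac13,\frac23$ also occur in Mykland's asymptotic expansions for martingales [10].

For the other weights the converse fails, even with negligible conditional variances.

**Theorem 2.2** *Let $p\in[0,1]$, $p\ne1/3$. There is a square integrable càdlàg martingale $(M_\tau)_{0\le\tau\le2}$, with $M_0=0$ and $\langle M\rangle$ continuous, such that*
$$M_2\sim\mathcal N(0,1),\qquad p[M]_2+(1-p)\langle M\rangle_2=1\ \text{ a.s.},\qquad \mathbb E\sum_\tau(\Delta M_\tau)^4\ge c(3p-1)^2 .$$
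*There is also an array for which every $S_n$ is exactly standard normal, $V_n^{(p)}\to1$ in $L^1$ and $\max_i\sigma_i^2\le2/n$, but* (1.2) *fails.*

Discontinuous martingales with Gaussian marginals were constructed by Madan and Yor [11] and by Hamza and Klebaner [12]. The additional requirement here is that a prescribed weighted variation be constant.

Denote the right-hand side of (1.3) by $\Psi(p,\kappa,\delta)$. The next result is a reverse Berry–Esseen inequality.

**Theorem 2.3** *Let $p\in[0,1]$ and $\kappa,\delta\in(0,1]$. Every square integrable martingale with*
$$K(S_n)\le\kappa\quad\text{and}\quad\mathbb E|V_n^{(p)}-1|\le\delta \tag{2.1}$$
*satisfies $L_n\le C\,\Psi(p,\kappa,\delta)$.*

All three terms are of the right order, including the logarithms.

**Theorem 2.4** *Let $p\in[0,1]$ and $\kappa,\delta\in(0,1]$. For all sufficiently large $n$ there is a martingale satisfying* (2.1), *$\max_i\sigma_i^2\le2/n$ and $L_n\ge c\,\Psi(p,\kappa,\delta)$.*

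**Remark 2.5** The bounds of Bolthausen [13] and Mourrat [14] estimate $K(S_n)$ from above and are shown to be optimal by examples. Theorem 2.3 goes in the opposite direction and applies to each martingale. Its closest precedent is the result of Hall and Barbour [6], which gives $L_n\le C(K(S_n)+\sum_i\sigma_i^4)$ for independent summands with total variance one. By Theorem 2.4, no such bound holds for martingales, however close $V_n^{(p)}$ is to one. For $p=1/3$ the loss is exactly a squared logarithm.

**Remark 2.6** The condition $D_n\to1$ does not by itself imply (1.2), even when $\max_i\sigma_i^2\to0$. An example is obtained by sampling the martingale $M^{(1)}$ in the proof of Theorem 2.4.

## 3. Application to linear regressions

For each $n$, consider the model
$$X_k=\theta\phi_{k-1}+\varepsilon_k,\qquad1\le k\le n.$$
The regressor $\phi_{k-1}$ is $\mathcal F_{k-1}$-measurable and may depend on $n$. We allow $\mathcal F_0$ to be nontrivial, so designs may be randomized. The noise $\varepsilon_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. It has the law of a fixed bounded centered variable $\varepsilon$ with variance $\sigma^2>0$. With $\widehat\theta_n$ the least squares estimator, put
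$$G_n=\sum_{k=0}^{n-1}\phi_k^2,\qquad Z_n=\frac{\sqrt{G_n}}{\sigma}(\widehat\theta_n-\theta)=\frac{\sum_{k=1}^n\phi_{k-1}\varepsilon_k}{\sigma\sqrt{G_n}},\qquad h_n=\frac{\max_k\phi_k^2}{G_n},$$
where $Z_n=h_n=0$ if $G_n=0$. Call the design *stable* if $G_n/a_n\to1$ in probability for some constants $a_n>0$, as in Lai and Wei [15].

For deterministic designs and non-Gaussian noise, $Z_n\Rightarrow\mathcal N(0,1)$ if and only if the maximal leverage $h_n$ tends to zero; see Huber [16]. Our method shows when this extends to adaptive designs. Let $m\ge3$ be the smallest integer such that $\mathbb E(\varepsilon/\sigma)^m\ne\mathbb EZ^m$. It exists because $\varepsilon$ is bounded.

**Theorem 3.1** (i) *If $m$ is even, then for every stable design, $Z_n\Rightarrow\mathcal N(0,1)$ if and only if $h_n\to0$ in probability.*

(ii) *If $m$ is odd, there is a design with $G_n=n$ such that $Z_n\Rightarrow\mathcal N(0,1)$ but $h_n$ does not tend to zero in probability.*

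Thus the leverage criterion remains valid for every bounded symmetric noise, and fails for every bounded noise with nonzero third moment.

## 4. Proofs of theorems

The positive results follow by keeping the remainder in (1.1). The derivative computed below also appears in [3, Lemma A.1].

**Lemma 4.1** *There is an absolute constant $c_0>0$ such that, for all $\lambda\in\mathbb R$,*
$$\mathbb E\exp\{\lambda S_n-\tfrac{\lambda^2}2D_n+c_0\ell(\lambda)\Lambda_n\}\le1.$$

**Proof** Let $Q(x)=1+x+x^2/3>0$ and $g(x)=Q(x)-e^{x-x^2/6}$. The function $\ln Q(x)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9Q(x))$. Hence $g(x)>0$ for $x\neq0$, and $g(x)/x^4\to1/36$ as $x\to0$. Also $g(x)/x^2\to1/3$ as $|x|\to\infty$. Therefore $g\ge c_0\ell$ for some $c_0>0$.

Since $\ell(\lambda x)\ge\ell(\lambda)\ell(x)$,
$$\begin{aligned}\mathbb E[e^{\lambda\xi_i-\lambda^2\xi_i^2/6}|\mathcal F_{i-1}]&=1+\tfrac{\lambda^2}3\sigma_i^2-\mathbb E[g(\lambda\xi_i)|\mathcal F_{i-1}]\\&\le\exp\{\tfrac{\lambda^2}3\sigma_i^2-c_0\ell(\lambda)\mathbb E[\ell(\xi_i)|\mathcal F_{i-1}]\}.\end{aligned}$$
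Successive conditioning finishes the proof. □

**Proof of Theorem 2.1** Under the hypothesis of (ii), $Y_n=e^{S_n-D_n/2}$ converges in law to $e^{\eta Z-\eta^2/2}$, which is strictly positive and has mean one. Thus $(1/Y_n)$ is tight, and $\liminf\mathbb EY_n\ge1$ by Fatou's lemma. Lemma 4.1 with $\lambda=1$ gives
$$0\le c_0\mathbb E[Y_n\Lambda_n]\le1-\mathbb EY_n\longrightarrow0.$$
Hence $\Lambda_n\to0$ in probability. This proves (ii) and the necessity in (i).

Conversely, assume (1.2) and $D_n\to1$. Then $\langle S\rangle_n\le\frac32D_n$ is tight. Tightness and (1.2) imply $[S]_n-\langle S\rangle_n\to0$ in probability [5, Theorem 2.23], so $\langle S\rangle_n\to1$. Together with (1.2), this implies $S_n\Rightarrow\mathcal N(0,1)$ by [5, Corollary 3.1]; the filtrations need not be nested because the limiting variance is constant. □

Theorem 2.2 rests on a cancellation lemma. As in Bolthausen's example [13], we change the increments of a martingale when it lies in a small window. The lemma shows that the effect of such a change on the terminal law can be removed exactly by mixing it with other changes of the same kind.

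Call a smooth function $u(s,t)$ *caloric* if $u_t+\frac12u_{ss}=0$, and put $\|u\|_j=\sup_{[-1,1]\times[0,1]}|\partial_s^ju|$. Let $(X,W)$ be a random vector in $[-1,1]\times[0,1]$. We consider the following condition, with $m\ge3$ odd, $\gamma\neq0$ and $B\ge1$: for every $u$ caloric near that rectangle,
$$\big|\mathbb Eu(X,W)-u(0,0)-\gamma\,\partial_s^mu(0,0)\big|\le B|\gamma|\,(\|u\|_{m+1}+\|u\|_{m+2}). \tag{4.1}$$

Let $\Theta=\mathbb R\times[\frac12,1)\times\{-1,1\}$, and let $\overline\Theta=\Theta\cup\{\infty\}$ be its one-point compactification. Take independent standard normal variables $Z,Z'$, independent of $(X,W)$. For $\alpha\in(0,\frac14]$ and $\vartheta=(s,t,\varsigma)\in\Theta$, define
$$r=r(s,t)=\frac{\sqrt{1-t}}{2(1+|s|)},\qquad\rho=\alpha r,\qquad I=\mathbf 1_{\{|\sqrt tZ-s|\le\rho\}},$$
$$Y_\vartheta=\sqrt t\,Z+I\varsigma\rho X+(1-t-I\rho^2W)^{1/2}Z'.$$
Finally, put $Y_\infty=Z$ and $\vartheta_0=(0,\frac12,1)$.

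**Lemma 4.2** *Assume* (4.1). *For some $\alpha$ depending only on $m$ and $B$, there is a probability measure $\pi$ on $\overline\Theta$ such that*
$$\pi\{\vartheta_0\}\ge\frac1{300}\qquad\text{and}\qquad\int\mathrm{Law}(Y_\vartheta)\,\pi(\mathrm d\vartheta)=\mathcal N(0,1).$$

**Proof** Let $\varphi_t$ be the density of $\mathcal N(0,t)$. For a bounded continuous $f$, put $u(s,t)=\mathbb Ef(s+\sqrt{1-t}\,Z)$ and $v=\partial_s^mu$. Both functions are caloric for $t<1$, and
$$\Delta_\vartheta(f):=\mathbb Ef(Y_\vartheta)-\mathbb Ef(Z)=\int_{s-\rho}^{s+\rho}\big[\mathbb Eu(y+\varsigma\rho X,t+\rho^2W)-u(y,t)\big]\varphi_t(y)\,\mathrm dy. \tag{4.2}$$
We use a weighted supremum, as in interior Schauder estimates. Set
$$w(s,t)=r(s,t)^{m+1}\varphi_t(s),\qquad N=\sup_{\mathbb R\times[1/2,1)}w|v|.$$
Then $N<\infty$, since $|v|\le C_m\|f\|_\infty(1-t)^{-m/2}$.

Fix $(s,t)$ and let $Q=[s-r,s+r]\times[t,t+r^2]$. We have $r\le\frac12$, $r|s|\le\frac12$ and $r^2\le(1-t)/4$. So for $(s',t')\in Q$,
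$$\frac34\le\frac{1-t'}{1-t}\le1,\qquad\frac12\le\frac{1+|s'|}{1+|s|}\le\frac32,\qquad\Big|\frac{s'^2}{t'}-\frac{s^2}t\Big|\le4. \tag{4.3}$$
Thus $w$ is comparable to $w(s,t)$ on $Q$, and $\sup_Q|v|\le C_mN/w(s,t)$. The interior estimates for the heat equation [17, §2.3.3, Theorem 9], with time reversed, state that
$$|\partial_s^jv|\le Cr^{-j}\sup_Q|v|\quad(j=1,2)\qquad\text{on }Q'=[s-\tfrac r2,s+\tfrac r2]\times[t,t+\tfrac{r^2}4].$$

For $|y-s|\le\rho$, the map $(x,z)\mapsto(y+\varsigma\rho x,t+\rho^2z)$ sends $[-1,1]\times[0,1]$ into $Q'$. Apply (4.1) to the composition of $u$ with this map. The main term is $\gamma\varsigma\rho^mv(y,t)$, because $m$ is odd. The error is at most $C_mB|\gamma|\rho^m\alpha N/w(s,t)$. Moreover, $|v(y,t)-v(s,t)|\le C_m\alpha N/w(s,t)$. Substitution in (4.2) gives
$$\big|\Delta_\vartheta(f)-b\,\gamma\varsigma\,w(s,t)v(s,t)\big|\le C_m'B\alpha\,b\,|\gamma|N,\qquad b=\frac{\rho^m\,\mathbb P(I=1)}{w(s,t)}. \tag{4.4}$$
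By (4.3), $2e^{-2}\le b/\alpha^{m+1}\le2e^2$.

Choose $\alpha\le\frac14$ so that $C_m'B\alpha\le\frac14$. Then (4.4) yields
$$|\Delta_{\vartheta_0}(f)|\le\tfrac52e^2\alpha^{m+1}|\gamma|N.$$
Next choose $(s,t)$ with $w|v|\ge N/2$, and $\varsigma$ with $\gamma\varsigma v(s,t)\ge0$. For this $\vartheta$, (4.4) yields
$$\Delta_\vartheta(f)\ge\tfrac12e^{-2}\alpha^{m+1}|\gamma|N.$$
Since $5e^4<299$, the function
$$F_f(\vartheta)=\tfrac1{300}\Delta_{\vartheta_0}(f)+\tfrac{299}{300}\Delta_\vartheta(f)$$
takes a nonnegative value, whatever $f$ is.

By dominated convergence, $\Delta_\vartheta(f)$ is continuous on $\Theta$. It tends to $\Delta_\infty(f)=0$ at infinity, because $|\Delta_\vartheta(f)|\le C\|f\|_\infty r$. Hence the functions $F_f$ form a linear subspace of $C(\overline\Theta)$, on which the zero functional is dominated by the sublinear functional $F\mapsto\max F$.

By the Hahn–Banach theorem, the zero functional has a linear extension to $C(\overline\Theta)$ that is still dominated by $\max$. Such an extension is positive and maps $1$ to $1$, so it is integration against a probability measure $\pi'$. Let $\pi$ be $\frac{299}{300}\pi'$ plus the mass $\frac1{300}$ at $\vartheta_0$. Then $\int\Delta_\vartheta(f)\,\mathrm d\pi=\int F_f\,\mathrm d\pi'=0$ for every bounded continuous $f$. □

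We now construct $(X,W)$. Let $\Pi$ be a standard Poisson process, let $0<h\le\frac12$, and put
$$X_\tau=h\big(\Pi_{\tau/h^2}-\tau/h^2\big),\qquad W_\tau=p[X]_\tau+(1-p)\tau=\tau+phX_\tau,$$
$$T=\tfrac14\wedge\inf\{\tau:|X_\tau|\ge\tfrac12\}.$$
Note that $\langle X\rangle_\tau=\tau$.

**Lemma 4.3** *The vector $(X_T,W_T)$ lies in $[-1,1]\times[0,1]$, and*
$$\mathbb EX_T^2=\mathbb EW_T=\mathbb ET\ge\tfrac18,\qquad\mathbb E\sum_{\tau\le T}(\Delta X_\tau)^4\ge\tfrac18h^2.$$
*If $p\ne1/3$ and $h=|3p-1|/4$, it satisfies* (4.1) *with $m=3$, $B=2$ and $\gamma=(1-3p)h\,\mathbb ET/6$.*

**Proof** The range is immediate from the definitions, and the identities follow by optional stopping. Adding $\mathbb ET=\mathbb EX_T^2\ge\frac14\mathbb P(T<\frac14)$ and $\mathbb ET\ge\frac14\mathbb P(T=\frac14)$ gives $\mathbb ET\ge\frac18$. The sum of fourth powers equals $h^2[X]_T$, whose mean is $h^2\mathbb ET$.

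By Dynkin's formula, $\mathbb Eu(X_T,W_T)-u(0,0)=\mathbb E\int_0^T\mathcal Gu(X_\tau,W_\tau)\,\mathrm d\tau$, where
$$\mathcal Gu(s,t)=h^{-2}\big[u(s+h,t+ph^2)-u(s,t)-hu_s(s,t)\big]+(1-p)u_t(s,t).$$
Before $T$, the argument satisfies $|s|\le\frac12$ and $0\le t\le\frac12$. Expand first in $t$ and then in $s$, using $u_t=-\frac12u_{ss}$. The second derivatives cancel, and
$$\big|\mathcal Gu-\tfrac16(1-3p)h\,u_{sss}\big|\le\big(\tfrac1{24}+\tfrac p4+\tfrac{p^2}8\big)h^2\|u\|_4\le\tfrac12h^2\|u\|_4 .$$
Also $|u_{sss}(s,t)-u_{sss}(0,0)|\le\|u\|_4+\|u\|_5$. For the stated $h$ we have $|\gamma|=\frac23h^2\mathbb ET$, and (4.1) follows. □

Let $\mathcal M$ be the class of square integrable càdlàg martingales on $[0,2]$ with $M_0=0$, $|\Delta M|\le1$ and $\langle M\rangle_\tau=\tau\wedge\zeta$ for some stopping time $\zeta\le2$. For $M\in\mathcal M$, write
$$V(M)=p[M]_2+(1-p)\langle M\rangle_2,\qquad J(M)=\mathbb E\sum_\tau(\Delta M_\tau)^4.$$

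**Lemma 4.4** *Let $M\in\mathcal M$ and $S_k=M_{2k/n}$. Then $\sigma_i^2\le2/n$, $V_n^{(p)}\to V(M)$ in $L^1$, and $\liminf L_n\ge J(M)$.*

**Proof** Let $a_i\in[0,2/n]$ be the increments of $\langle M\rangle$ over the partition. Then $\sigma_i^2=\mathbb E[a_i|\mathcal F_{i-1}]\le 2/n$, and orthogonality gives $\mathbb E(\langle S\rangle_n-\langle M\rangle_2)^2\le4/n$. The nonnegative variables $[S]_n$ converge in probability to $[M]_2$ and have the same mean, so they converge in $L^1$.

The increment over the partition interval containing a given jump converges to that jump. Hence $\liminf\sum_i\ell(\xi_i)\ge\sum_\tau(\Delta M_\tau)^4$ pathwise, and Fatou's lemma applies. □

**Proof of Theorem 2.2** Apply Lemma 4.2 to the vector of Lemma 4.3 with $h=|3p-1|/4$. The resulting $\alpha$ is an absolute constant. At time zero, draw $\vartheta$ from $\pi$. If $\vartheta=\infty$, let $M$ be a Brownian motion stopped at time one. If $\vartheta=(s,t,\varsigma)$, concatenate the following three pieces, driven by independent processes, and then keep $M$ constant.

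1. Run a Brownian motion for time $t$. Let $I$ indicate that its endpoint is within $\rho$ of $s$.
2. If $I=1$, run $\tau\mapsto\varsigma\rho X_{\tau/\rho^2}$ for time $\rho^2T$.
3. Run a Brownian motion for time $1-t-I\rho^2W_T$.

Each piece is a martingale whose predictable variation grows at unit rate, and the total duration is at most two. So $M\in\mathcal M$. The pieces contribute $t$, $I\rho^2W_T$ and $1-t-I\rho^2W_T$ to $V(M)$, whence $V(M)=1$. Given $\vartheta$, the variable $M_2$ has the law of $Y_\vartheta$. Therefore $M_2\sim\mathcal N(0,1)$.

The value $\rho_0$ of $\rho$ at $\vartheta_0$ is an absolute constant, so
$$J(M)\ge\frac1{300}\,\mathbb P(|Z|\le\sqrt2\rho_0)\,\frac{\rho_0^4h^2}8\ge c(3p-1)^2.$$
Now sample $M$ as in Lemma 4.4. Since $\Lambda_n\le\langle S\rangle_n\le2$, condition (1.2) would imply $L_n\to0$. This contradicts $\liminf L_n\ge J(M)>0$. □

**Proof of Theorem 2.3** We drop the index $n$ and write $V=V_n^{(p)}$. Since $L\le\mathbb E\langle S\rangle=\mathbb EV\le2$, we may assume $\frac14\le p\le\frac12$. Then
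$$[S]\le4V,\qquad\Lambda\le\langle S\rangle\le2V,\qquad D\le\tfrac43V,\qquad\mathbb E[V\mathbf 1_{\{V>2\}}]\le2\delta. \tag{4.5}$$
Put
$$\omega=\max(\kappa,\delta),\quad R=\sqrt{8\ln(e/\omega)},\quad\lambda=1/R,\quad U=|S|\wedge R,\quad\psi=\cosh(\lambda U).$$
We have $1\le\psi\le\cosh(\lambda S)$ and $\psi-1\le\lambda^2U^2\le1$. Averaging Lemma 4.1 over $\pm\lambda$ gives
$$c_0\lambda^4\,\mathbb E[e^{-\lambda^2D/2}\Lambda]\le1-\mathbb E[\psi e^{-\lambda^2D/2}].$$
By (4.5), $e^{-\lambda^2D/2}\ge\frac12$ on $\{V\le2\}$, and $\mathbb E[\Lambda\mathbf 1_{\{V>2\}}]\le4\delta$. On the right-hand side we use $e^{-\lambda^2D/2}\ge e^{-\lambda^2/2}(1-\frac{\lambda^2}2(D-1))$. We obtain
$$\tfrac12c_0\lambda^4(L-4\delta)\le|e^{\lambda^2/2}-\mathbb E\psi|+\lambda^2\,|\mathbb E[\psi(D-1)]|. \tag{4.6}$$

For a continuous nondecreasing function $F$ on $[0,R]$, integration by parts gives
$$|\mathbb EF(U)-\mathbb EF(|Z|\wedge R)|\le2\kappa\,(F(R)-F(0)).$$
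By the Cauchy–Schwarz inequality, $\mathbb E[\cosh(\lambda Z)\mathbf 1_{\{|Z|>R\}}]\le Ce^{-R^2/4}\le C\omega^2$. Consequently,
$$|e^{\lambda^2/2}-\mathbb E\psi|\le2\kappa+C\omega^2,\qquad\mathbb EU^4\le3+2\kappa R^4\le C. \tag{4.7}$$

For the last term of (4.6), write $D-1=(V-1)+(\frac13-p)A$, where $A=[S]-\langle S\rangle$ has mean zero. Split $A=A'+A''$, with
$$A'=\sum_i\big(\xi_i^2\mathbf 1_{\{|\xi_i|\le3\}}-\mathbb E[\xi_i^2\mathbf 1_{\{|\xi_i|\le3\}}|\mathcal F_{i-1}]\big).$$
Orthogonality gives $\mathbb EA'^2\le9L$. If some $|\xi_i|$ exceeds $3$, then $V>2$. Hence (4.5) gives $\mathbb E|A''|\le2\,\mathbb E\big[[S]\mathbf 1_{\{V>2\}}\big]\le16\delta$. It follows that
$$|\mathbb E[\psi A]|=|\mathbb E[(\psi-1)A]|\le\lambda^2(\mathbb EU^4)^{1/2}(9L)^{1/2}+16\delta .$$
Also $|\mathbb E[\psi(V-1)]|\le2\delta$. Insert these bounds and (4.7) in (4.6), and divide by $\lambda^4$:
$$L\le C\big(R^4\kappa+R^4\omega^2+R^2\delta+|3p-1|\sqrt L\big).$$
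The last term is absorbed by the arithmetic–geometric mean inequality, leaving $C(3p-1)^2$. Finally, $R^4\omega^2\le C(\kappa+\delta)$ and $R^2\le8\min\{\ln(e/\kappa),\ln(e/\delta)\}$. □

**Proof of Theorem 2.4** By Lemma 4.4, it suffices to find, for each of the three terms of $\Psi$, a martingale $M\in\mathcal M$ with $K(M_2)\le\kappa$ and $\mathbb E|V(M)-1|\le\delta/2$, such that $J(M)$ is at least $c$ times that term. The first term vanishes if $p=1/3$ and is otherwise covered by the proof of Theorem 2.2.

For the other two, take $h=\frac12$ in Lemma 4.3 and an independent fair sign $\varsigma$. A *symmetric segment* consists of $\tau\mapsto\frac12\varsigma X_{4\tau}$ run for time $T/4$, followed by a Brownian motion run for time $(1-W_T)/4$. It contributes exactly $\frac14$ to $V$, and the fourth powers of its jumps have expected sum at least $2^{-9}$. Its total increment has the law $\mu$ of $\frac12(\varsigma X_T+\sqrt{1-W_T}\,Z)$. This law is symmetric, has variance $\frac14$, and satisfies $\int e^{3x^2/2}\mu(\mathrm dx)\le C$.

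Let $\nu=\mathcal N(0,\frac14)$, let $\nu_0$ be the unit mass at zero, and define
$$k_2(x)=\int(x-y)_+\,(\nu-\nu_0)(\mathrm dy),\qquad k_4(x)=\frac16\int(x-y)_+^3\,(\mu-\nu)(\mathrm dy).$$
As distributions, $k_2''=\nu-\nu_0$ and $k_4^{(4)}=\mu-\nu$. The moments of these two signed measures vanish through orders one and three respectively. So $(x-y)_+$ may be replaced by $(y-x)_+$ in both integrals, and hence $|k_2(x)|+|k_4(x)|\le Ce^{-x^2}$. Moreover, $k_2\ge0$ and $\int k_2=\frac18$.

Fix a smooth probability density $\chi$ supported in $[-1,1]$. For $R\ge1$ and $\eta>0$, put
$$b(x)=\frac\eta R\,\chi\Big(\frac xR\Big),\qquad a=b*k_2,\qquad d=-b''*k_4 .$$
Then $a\ge0$, $\int a=\eta/8$, and
$$a*(\mu-\nu)=b^{(4)}*k_2*k_4=-\,d*(\nu-\nu_0). \tag{4.8}$$
Since $(x-y)^2\ge\frac23x^2-2y^2$, we have $a(x)+|d(x)|\le C\eta e^{2R^2}e^{-2x^2/3}$. Taking $\eta=c_1e^{-2R^2}$ with a small absolute constant $c_1$ ensures that $a+|d|\le\min(\varphi_{3/4},\varphi_1)$.

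We define three martingales in $\mathcal M$. Each is a Brownian motion stopped at time one, except for the following randomized change, where $x$ denotes the current position.

- $M^{(1)}$: at time $\frac34$, with probability $a(x)/\varphi_{3/4}(x)$, the rest of the path is replaced by a symmetric segment.
- $M^{(2)}$: at time $\frac34$, with probability $d^-(x)/\varphi_{3/4}(x)$, the path is stopped.
- $M^{(3)}$: at time $1$, with probability $d^+(x)/\varphi_1(x)$, the path is continued until time $\frac54$.

Their terminal laws differ from $\mathcal N(0,1)$ by
$$a*(\mu-\nu),\qquad-d^-*(\nu-\nu_0),\qquad d^+*(\nu-\nu_0),$$
respectively. Thus $V(M^{(1)})=1$, $J(M^{(1)})\ge ce^{-2R^2}$ and, by (4.8),
$$K(M^{(1)}_2)=\|b'''*k_2*k_4\|_\infty\le C_1R^{-4}e^{-2R^2}.$$
Let $\widetilde M$ be one of the three martingales, chosen uniformly at time zero. By (4.8), $\widetilde M_2$ is exactly standard normal. Also $J(\widetilde M)\ge ce^{-2R^2}$ and
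$$\mathbb E|V(\widetilde M)-1|=\tfrac1{12}\textstyle\int|d|\le C_1R^{-2}e^{-2R^2}.$$

We may take the absolute constant $C_1$ to be at least $e^2$. Then $C_1R^{-4}e^{-2R^2}=\kappa$ has a solution $R\ge1$, and it satisfies $R^2\ge c\ln(e/\kappa)$. For this $R$,
$$J(M^{(1)})\ge c\kappa R^4\ge c\kappa\ln^2(e/\kappa).$$
In the same way, solving $C_1R^{-2}e^{-2R^2}=\delta/2$ gives $J(\widetilde M)\ge c\delta\ln(e/\delta)$. □

**Proof of Theorem 3.1** By scaling, assume $\sigma=1$. Define the Hermite polynomials by $e^{\lambda s-\lambda^2t/2}=\sum_jH_j(s,t)\lambda^j/j!$. By the definition of $m$,
$$\mathbb EH_j(\varepsilon,1)=0\quad(1\le j<m),\qquad e_m:=\mathbb EH_m(\varepsilon,1)\ne0.$$
The generating function gives $H_m(s+x\varepsilon,t+x^2)=\sum_j\binom mjH_{m-j}(s,t)\,x^jH_j(\varepsilon,1)$. Therefore
$$\mathbb EH_m(s+x\varepsilon,t+x^2)=H_m(s,t)+e_mx^m,\qquad x\in\mathbb R. \tag{4.9}$$

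(i) We may assume $a_n=1$, and we first reduce to $G_n=1$. Within a row, write $G_k=\sum_{j<k}\phi_j^2$ and put
$$\widetilde\phi_k=\operatorname{sign}(\phi_k)\,(G_{k+1}\wedge1-G_k\wedge1)^{1/2},\qquad k<n.$$
Append one step with independent noise, $\phi_n=0$ and $\widetilde\phi_n=(1-G_n)_+^{1/2}$. The new design is predictable and satisfies
$$\sum_k\widetilde\phi_k^2=1,\qquad\sum_k(\phi_k-\widetilde\phi_k)^2\le|G_n-1|\xrightarrow{\ \mathbb P\ }0.$$
By Lenglart's inequality, $\sum_k(\phi_k-\widetilde\phi_k)\varepsilon_{k+1}\to0$ in probability. So the replacement changes $Z_n$ and $h_n$ by terms tending to zero in probability.

Assume now $G_n=1$. If $h_n\to0$, then (1.2) holds because $\varepsilon$ is bounded, and $Z_n\Rightarrow\mathcal N(0,1)$.

Conversely, suppose $Z_n\Rightarrow\mathcal N(0,1)$. Hoeffding's lemma and successive conditioning give $\mathbb Ee^{\lambda Z_n}\le e^{\lambda^2\|\varepsilon\|_\infty^2/2}$ for all real $\lambda$, so all moments converge. By (4.9),
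$$e_m\,\mathbb E\sum_k\phi_k^m=\mathbb EH_m(Z_n,1)\longrightarrow\mathbb EH_m(Z,1)=0.$$
As $m$ is even, $\mathbb Eh_n^{m/2}\le\mathbb E\sum_k\phi_k^m\to0$.

(ii) Put $x_0=1/\|\varepsilon\|_\infty\le1$ and $(X,W)=(x_0\varepsilon,x_0^2)$. Expand a caloric function $u$ in $t$ through order $(m-1)/2$. Then expand each coefficient $\partial_t^lu(s,0)=(-\frac12)^l\partial_s^{2l}u(s,0)$ in $s$ through order $m-2l$. On $[-1,1]\times[0,1]$ this gives
$$\Big|u(s,t)-\sum_{j=0}^m\frac{\partial_s^ju(0,0)}{j!}H_j(s,t)\Big|\le C_m\|u\|_{m+1}.$$
Hence (4.1) holds with $\gamma=e_mx_0^m/m!$ and some finite $B$. Take $\alpha$ and $\pi$ from Lemma 4.2, and draw $\vartheta$ from $\pi$ at time zero.

If $\vartheta=\infty$, let all regressors equal $n^{-1/2}$. If $\vartheta=(s,t,\varsigma)$ and $n\ge3$, let the first $n'=\lfloor n/2\rfloor$ regressors equal $\sqrt{t/n'}$. Let the next one be $\varsigma\rho x_0$ if $|\sum_{k\le n'}\phi_{k-1}\varepsilon_k-s|\le\rho$, and zero otherwise. Give the remaining regressors the common positive value that makes $G_n=1$.

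For each fixed $\vartheta$, the classical central limit theorem and the continuous mapping theorem give $Z_n\Rightarrow Y_\vartheta$. Integrating against $\pi$, we obtain $Z_n\Rightarrow\mathcal N(0,1)$. On the other hand, with $\rho_0$ the value of $\rho$ at $\vartheta_0$,
$$\liminf_n\mathbb P(h_n\ge\rho_0^2x_0^2)\ge\tfrac1{300}\,\mathbb P(|Z|\le\sqrt2\rho_0)>0.$$
Multiplying all regressors by $\sqrt n$ gives $G_n=n$ and changes neither $Z_n$ nor $h_n$. □
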